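\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\md}{\mathrm d}
\newcommand{\e}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hW}{\widehat W}
\newcommand{\tW}{\widetilde W}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Ordinary Stopping Times in Mixed Control--Stopping Games:\\
A Concavity Criterion and a Curvature Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang and Wei represented the solution of a stationary HJBI variational
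inequality with two obstacles by a mixed control--stopping game in which the
minimizer's stopping time may react to the opponent's control. We ask when an
ordinary stopping time, which observes only the driving Brownian motion, gives
the same value. Under their standing assumptions, suppose that the minimizer
does not control the volatility and that the BSDE driver is the sum of a
running payoff and an uncontrolled recursive term. We prove that the two values
agree for all obstacles if and only if the volatility is uncontrolled and the
Hamiltonian formed from the drift and the running payoff is concave in the
gradient. The noise may be degenerate. Without concavity, agreement survives
below a curvature threshold. Let the drift and running payoff be state
independent, the volatility constant and the recursive term absent. Then the
values agree if this Hamiltonian is $\kappa$-semiconcave, the upper obstacle is
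$K$-semiconcave, $K\kappa$ is at most the discount rate, and the lower obstacle
satisfies explicit differential inequalities. A one-dimensional model shows
that the bound on $K\kappa$ cannot be improved.
\end{abstract}

\section{Introduction}

Zero-sum differential games are usually connected with Isaacs equations by
letting one player react to the control of the other. The nonanticipative
strategies of Elliott and Kalton \cite{EK} were carried over to stochastic
differential games by Fleming and Souganidis \cite{FS}, and to payoffs defined
by backward stochastic differential equations (BSDEs) by Buckdahn and Li
\cite{BL}. If both players use open-loop controls, a value need not exist; see
the discussion in \cite{PTZ}.

The same modelling choice arises for a player who stops the game. When the
controls act through a change of measure, as in \cite{HL,KZ}, ordinary stopping
times are adequate, because the state does not depend on the controls as a
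function of the sample point. In the strong formulation, Bayraktar and Huang
\cite{BH} let the stopping time be a nonanticipative function of the opponent's
control. Perninge \cite{Per} showed that, in path-dependent controller--stopper
games, it is enough to let it depend on the path of the state. Huang and Wei
\cite{HW} used stopping strategies in a game where both players control and
stop. They proved that its lower value $W^-$ is the unique bounded continuous
viscosity solution of
\begin{equation}\label{VI}
\min\Big\{\max\big\{\lambda W-H^-(x,\lambda W,DW,D^2W),\,W-\psi_1\big\},\,
W-\psi_2\Big\}=0\quad\text{in }\R^n,
\end{equation}
where $\lambda>0$, $\psi_2\le\psi_1$ and
\[
H^-(x,y,p,M)=\max_{u\in U}\min_{v\in V}\Big[\tfrac12\tr\big(\sigma\sigma^\top(x,u,v)M\big)
+b(x,u,v)\cdot p+f\big(x,y,p\sigma(x,u,v),u,v\big)\Big].
\]
They regard stopping strategies as indispensable, since the hitting times in
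their proof depend on the opponent's control \cite[Remark 4.12]{HW}.

This paper asks whether the value itself needs them. We let $\hW^-$ be the
lower value of the same game when the minimizer keeps her control strategy but
must choose an ordinary stopping time of the Brownian filtration. Then
$\hW^-\ge W^-$, and we give two answers to the question of when equality holds.

The first answer concerns all obstacles at once. Suppose that
$\sigma=\sigma(x,u)$ and $f=\ell(x,u,v)+g(x,y,z)$, and define the \emph{drift
Hamiltonian}
\begin{equation}\label{h}
h(x,p)=\max_{u\in U}\min_{v\in V}\big[b(x,u,v)\cdot p+\ell(x,u,v)\big].
\end{equation}
Under the standing assumptions of \cite{HW}, Theorem \ref{T1} shows that
$\hW^-=W^-$ for every pair of obstacles if and only if $\sigma$ does not depend
on $u$ and $h$ is concave in $p$. No ellipticity is needed, and the recursive
term $g$ plays no role in the criterion. We also treat dynamics in which both
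players may control the volatility. Provided that the maximizer has at least
two actions, equality holds for all running payoffs and all obstacles exactly
when the dynamics are uncontrolled (Corollary \ref{Cgen}).

The second answer shows that a nonconcave Hamiltonian is harmless if the
obstacles are not too curved. Here $b=b(u,v)$, $\sigma$ is constant and $g=0$.
Suppose for simplicity that $h=h(p)$ with $D^2h\le\kappa I$, and that
$D^2\psi_1\le KI$. Theorem \ref{T2} gives $\hW^-=W^-$ whenever
\[
K\kappa\le\lambda
\]
and $\psi_2$ satisfies explicit differential inequalities, which hold in
particular for very negative constants. The reason is that sup-convolution
turns the Isaacs operator into a Bellman operator, and the discount makes the
transformed Hamiltonian concave. Proposition \ref{Psharp} shows that the
condition $K\kappa\le\lambda$ is exact for a Brownian motion with controlled
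drift and quadratic cost.

It is known from examples that the class of admissible stopping rules can
affect a game. Brykalov \cite{Bry} gave a deterministic game in which
discontinuous stopping rules do better than all continuous ones. Bayraktar and
Zhou \cite{BZ} showed that ordinary stopping times are too weak in games whose
payoff depends on the stopping times of both players. We know of no earlier
necessary and sufficient condition. Compared with \cite{BH,HW,Per}, our
positive results use stopping times that observe neither the opponent's control
nor the state.

Several of our tools are classical. The upper bounds use control with a guide,
due to Krasovskii and Subbotin \cite{KS}. Fixing the terminal time in advance
and compensating for the opponent is the idea of Pontryagin's direct method of
pursuit \cite{Pon}. Section \ref{S4} uses the regularization of Lasry and Lions
\cite{LL} and a Legendre computation close to that of \cite{ALL}. The threshold
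is an analogue, for stopping, of the concavity conditions for open-loop saddle
points in games of fixed duration; see \cite{BB} for linear-quadratic games and
\cite{KuS} for local nonlinear results.

Section \ref{S2} fixes the setting and collects three lemmas. Section \ref{S3}
proves the concavity criterion and its consequences. Section \ref{S4}
establishes the curvature threshold and its sharpness. Section \ref{S5}
describes what remains open.

\section{Preliminaries}\label{S2}

Let $B$ be a $d$-dimensional Brownian motion with augmented natural filtration
$\mathbb F$, and let $\mathcal S$ be the set of $\mathbb F$-stopping times with
values in $[0,\infty]$. The action sets $U$ and $V$ are nonempty compact
subsets of Euclidean spaces. The sets $\mathcal U$ and $\mathcal V$ consist of
the progressively measurable processes with values in $U$ and $V$. Matrices
carry the Frobenius norm, and gradients act as row vectors. A function $w$ is
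\emph{$K$-semiconcave} if $w-\frac K2|\cdot|^2$ is concave.

\subsection{Assumptions and the two value functions}

The following conditions, taken from \cite{HW}, are in force throughout.
\begin{itemize}
\item[\bf(C1)] $b$ and $\sigma$ are bounded, continuous in $(u,v)$, and
Lipschitz in $x$ uniformly in $(u,v)$.
\item[\bf(C2)] $f(x,y,z,u,v)$ is continuous in $(u,v)$, nonincreasing in $y$,
and Lipschitz in $x,y,z$ with constants $l_{fx},l_{fy},l_{fz}$. Also
$|f(x,y,0,u,v)|\le B_f$.
\item[\bf(C3)] For some $\mu>-\lambda$, the increments
$\delta b=b(x,u,v)-b(x',u,v)$ and $\delta\sigma=\sigma(x,u,v)-\sigma(x',u,v)$
always satisfy
\[
2(x-x')\cdot\delta b+|\delta\sigma|^2+2l_{fz}|\delta\sigma||x-x'|\le-\mu|x-x'|^2 .
\]
\item[\bf(C4)] $\psi_1,\psi_2$ are bounded and Lipschitz, and $\psi_2\le\psi_1$.
\item[\bf(C5)] $l_{fy}^2<\min\{1,1+\mu/\lambda\}$.
\end{itemize}
An \emph{obstacle pair} is a pair $(\psi_1,\psi_2)$ satisfying (C4).

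Player 1, the maximizer, uses $(u,\theta)\in\mathcal U\times\mathcal S$.
Player 2, the minimizer, uses $(v,\tau)\in\mathcal V\times\mathcal S$. We always
write $\varsigma=\theta\wedge\tau$. The state solves
\[
\md X_t=b(X_t,u_t,v_t)\,\md t+\sigma(X_t,u_t,v_t)\,\md B_t,\qquad X_0=x .
\]
The payoff is $J(x;u,\theta;v,\tau)=Y_0$, where $(Y,Z)$ is the unique solution,
with $Y$ bounded, of
\begin{equation}\label{BSDE}
\begin{aligned}
-\md Y_t&=\big[f(X_t,\lambda Y_t,Z_t,u_t,v_t)-\lambda Y_t\big]\md t-Z_t\,\md B_t,
\qquad t<\varsigma,\\
Y_\varsigma&=\psi_1(X_\tau)\mathbf 1_{\{\tau\le\theta\}}
+\psi_2(X_\theta)\mathbf 1_{\{\theta<\tau\}}\quad\text{on }\{\varsigma<\infty\}.
\end{aligned}
\end{equation}
The bound on $Y$ depends only on $B_f/\lambda$ and the bounds of the obstacles
\cite[Lemma 2.1]{HW}.

A map $\beta:\mathcal U\to\mathcal V$ is a \emph{control strategy}, written
$\beta\in\mathcal B$, if $\beta(u)=\beta(u')$ a.e.\ up to $\varrho$ whenever
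$\varrho\in\mathcal S$ and $u=u'$ a.e.\ up to $\varrho$. A map
$\boldsymbol\tau:\mathcal U\to\mathcal S$ is a \emph{stopping strategy},
written $\boldsymbol\tau\in\mathfrak T$, if in the same situation
$\boldsymbol\tau[u]\wedge\varrho=\boldsymbol\tau[u']\wedge\varrho$ a.s. Set
\[
W^-(x)=\inf_{\beta\in\mathcal B,\,\boldsymbol\tau\in\mathfrak T}\ \sup_{u,\theta}
J(x;u,\theta;\beta(u),\boldsymbol\tau[u]),\qquad
\hW^-(x)=\inf_{\beta\in\mathcal B,\,\tau\in\mathcal S}\ \sup_{u,\theta}
J(x;u,\theta;\beta(u),\tau).
\]
Constant maps belong to $\mathfrak T$, so $W^-\le\hW^-$. The upper values
$\hW^+\le W^+$ are defined symmetrically, with the strategies given to
Player 1. The Hamiltonian $H^+$ is obtained from $H^-$ by exchanging the
maximum and the minimum.

Viscosity solutions are understood as in \cite{CIL}. A continuous $w$ is a
subsolution of \eqref{VI} exactly when $w\le\psi_1$ and $\lambda w\le H^-$ holds
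in the viscosity sense on $\{w>\psi_2\}$. It is a supersolution exactly when
$w\ge\psi_2$ and $\lambda w\ge H^-$ holds in the viscosity sense on
$\{w<\psi_1\}$. We use the following result without proof.

\begin{proposition}[{\cite[Theorems 3.1, 3.2 and 4.2]{HW}}]\label{PHW}
Under {\rm(C1)--(C5)}, $W^-$ is the unique bounded continuous viscosity
solution of \eqref{VI}. Every bounded continuous subsolution lies below every
bounded continuous supersolution. The same holds for $W^+$, with $H^+$ in place
of $H^-$.
\end{proposition}

\subsection{Estimates for the payoff}

\begin{lemma}\label{Lstab}
{\rm(i)} If the obstacles change by at most $\e$ in the uniform norm, then $J$
changes by at most $\e$. If $\tau$ is replaced by $\tau\wedge T$, then $J$
changes by at most $Ce^{-\lambda T}$.

{\rm(ii)} Let $\varsigma\le T$, and let $\widetilde Y,\widetilde Z,\widetilde F$
and $e\ge0$ be square integrable processes with
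$-\md\widetilde Y_t=\widetilde F_t\,\md t-\widetilde Z_t\,\md B_t$ up to
$\varsigma$. Suppose that $\widetilde Y_\varsigma\ge Y_\varsigma$ and
\[
f(X_t,\lambda\widetilde Y_t,\widetilde Z_t,u_t,v_t)-\lambda\widetilde Y_t-\widetilde F_t\le e_t .
\]
Then $Y_0\le\widetilde Y_0+C_T(\E\int_0^Te_t^2\,\md t)^{1/2}$.

The constants do not depend on the controls or the stopping times.
\end{lemma}

\begin{proof}
We use the usual linearization \cite{EPQ}. Up to a bounded stopping time
$\varrho$, the difference of two solutions satisfies
$\delta Y_0=\E[\Gamma_\varrho\,\delta Y_\varrho+\int_0^\varrho\Gamma_t\,\delta f_t\,\md t]$,
where $\delta f$ is the difference of the drivers along the second solution.
Here $0<\Gamma_t\le e^{-\lambda t}\mathcal E_t$, with $\mathcal E$ the
stochastic exponential of an integrand bounded by $l_{fz}$. For (ii), take
$\varrho=\varsigma$ and apply the Cauchy--Schwarz inequality. For (i), take
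$\varrho=\varsigma\wedge T$. The event $\{\varsigma\ge T\}$ contributes at most
$Ce^{-\lambda T}$. On its complement, $|\delta Y_\varrho|\le\e$ in the first
assertion, where we let $T\to\infty$, and $\delta Y_\varrho=0$ in the second.
\end{proof}

The next lemma is a version of Peng's local expansion, as used in \cite{BL}.

\begin{lemma}\label{Lshort}
Let $\phi$ be smooth and bounded with bounded derivatives, and let
$\phi(x)=y_0+p\cdot(x-x_0)$ for $|x-x_0|\le1$. Put
\[
F(u,v)=p\cdot b(x_0,u,v)+f\big(x_0,\lambda y_0,p\sigma(x_0,u,v),u,v\big)-\lambda y_0,
\qquad \eta=Y_\varsigma-\phi(X_\varsigma).
\]
If $\theta\le T\le1$, $|x-x_0|\le\Lambda T$ and $|\eta|\le\Lambda T$, then
\[
\Big|J(x;u,\theta;v,\tau)-\phi(x)-\E\Big[\eta+\int_0^\varsigma F(u_t,v_t)\,\md t\Big]\Big|
\le CT^{3/2}.
\]
The constant $C$ depends only on $\Lambda,\phi,\lambda,b,\sigma$ and $f$.
\end{lemma}

\begin{proof}
By It\^o's formula, $Y'=Y-\phi(X)$ and $Z'=Z-D\phi(X)\sigma(X,u,v)$ solve a BSDE
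with terminal value $\eta$ and a Lipschitz driver $F'_t(y,z)$. The process
$F'_t(0,0)$ is bounded, and
\[
|F'_t(y,z)-F(u_t,v_t)|\le C\big(|y|+|z|+|X_t-x_0|\big).
\]
The standard a priori estimate gives
$\E[\sup_{t\le\varsigma}|Y'_t|^2+\int_0^\varsigma|Z'_t|^2\md t]\le CT^2$. Also
$\E\sup_{t\le T}|X_t-x_0|^2\le CT$. Hence
$\E\int_0^\varsigma(|Y'_t|+|Z'_t|+|X_t-x_0|)\,\md t\le CT^{3/2}$. Taking
expectations in the BSDE for $Y'$ proves the claim.
\end{proof}

\subsection{An upper bound via a guide process}

Our structural assumption is the following.
\begin{itemize}
\item[\bf(H1)] $\sigma=\sigma(x,u)$, and $f=\ell(x,u,v)+g(x,y,z)$, where $\ell$
and $g$ satisfy (C2).
\end{itemize}
We write $l_\ell$ and $l_g$ for the Lipschitz constants of $\ell$ and $g$ in
$x$, and define $h$ by \eqref{h}.

An \emph{auxiliary game} is a game satisfying (C1)--(C5), with the same
$\lambda$, in which Player 1 has a single control action. We denote by
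$a\in\bar V$ the action of Player 2, by $\bar b(\xi,a)$ and $\bar\sigma(\xi,a)$
the coefficients, and by $\bar\psi_1,\bar\psi_2$ the obstacles. The driver is
required to have the form $\bar\ell(\xi,a)+g(\xi,y,z)$. In such a game Player 2
has nothing to react to, so its lower value is
\[
\bar W(\xi)=\inf_{a(\cdot),\ \tau\in\mathcal S}\ \sup_{\theta\in\mathcal S}\bar J(\xi;\theta;a,\tau).
\]
In the original game, Player 2 can simulate the auxiliary state from $B$ alone,
stop according to it, and use her control to follow it.

\begin{lemma}\label{Lguide}
Assume {\rm(H1)} with $\sigma=\sigma(x)$, and consider an auxiliary game. Let
$\Psi\in C^2(\R^n)$ be nonnegative with bounded Hessian. Suppose that for all
$x,\xi\in\R^n$ and $a\in\bar V$, writing $\Delta=x-\xi$, $q=D\Psi(\Delta)$ and
$S=\sigma(x)-\bar\sigma(\xi,a)$, we have
\begin{gather}
\psi_i(x)\le\bar\psi_i(\xi)+\Psi(\Delta),\qquad i=1,2,\label{G1}\\
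h(x,q)-q\cdot\bar b(\xi,a)+\tfrac12\tr\big(SS^\top D^2\Psi(\Delta)\big)
+l_g|\Delta|+l_{fz}|qS|-\lambda\Psi(\Delta)\le\bar\ell(\xi,a).\label{G2}
\end{gather}
Then $\hW^-(x)\le\bar W(\xi)+\Psi(x-\xi)$ for all $x,\xi\in\R^n$.
\end{lemma}

\begin{proof}
\emph{Step 1. The strategy.} Fix $x,\xi$ and $\e>0$. By Lemma \ref{Lstab}(i)
there are a control $a$, a number $T$ and a stopping time $\tau\le T$ with
$\sup_\theta\bar J(\xi;\theta;a,\tau)\le\bar W(\xi)+\e$. Let $\bar X$ be the
corresponding auxiliary state. Choose a Borel function $\mathsf v(x,q,u)$
minimizing $v\mapsto b(x,u,v)\cdot q+\ell(x,u,v)$ over $V$.

Let $m\ge1$ and $t_k=k/m$. Given $u\in\mathcal U$, define $v=\beta_m(u)$ and the
state $X$ successively on the intervals $[t_k,t_{k+1})$ by
\[
v_t=\mathsf v(X_{t_k},q_{t_k},u_t),\qquad q_t=D\Psi(\Delta_t),\qquad
\Delta_t=X_t-\bar X_t .
\]
Induction on $k$ and pathwise uniqueness show that $\beta_m\in\mathcal B$. By
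construction,
$b(X_{t_k},u_t,v_t)\cdot q_{t_k}+\ell(X_{t_k},u_t,v_t)\le h(X_{t_k},q_{t_k})$.
Therefore
\begin{equation}\label{aim}
b(X_t,u_t,v_t)\cdot q_t+\ell(X_t,u_t,v_t)\le h(X_t,q_t)+e_t,
\end{equation}
where $e_t=C(1+|q_t|)(|X_t-X_{t_k}|+|\bar X_t-\bar X_{t_k}|)$. All drift and
diffusion coefficients are bounded, so $\E\int_0^Te_t^2\,\md t\le C/m$,
uniformly in $u$.

\smallskip\noindent
\emph{Step 2. Comparison.} Fix $u$ and $\theta$. Let $(\bar Y,\bar Z)$ solve the
auxiliary BSDE for $(\theta;a,\tau)$, and put
\[
S_t=\sigma(X_t)-\bar\sigma(\bar X_t,a_t),\qquad
\widetilde Y=\bar Y+\Psi(\Delta),\qquad \widetilde Z=\bar Z+qS .
\]
Both games are stopped at the same time by the same player, so \eqref{G1} gives
$\widetilde Y_\varsigma\ge Y_\varsigma$. By It\^o's formula,
$-\md\widetilde Y=\widetilde F\,\md t-\widetilde Z\,\md B$ with
\[
\widetilde F=\bar\ell(\bar X,a)+g(\bar X,\lambda\bar Y,\bar Z)-\lambda\bar Y
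-q\cdot\big(b(X,u,v)-\bar b(\bar X,a)\big)-\tfrac12\tr\big(SS^\top D^2\Psi(\Delta)\big).
\]
Since $\Psi\ge0$ and $g$ is nonincreasing in $y$,
\[
g(X,\lambda\widetilde Y,\widetilde Z)-g(\bar X,\lambda\bar Y,\bar Z)\le l_g|\Delta|+l_{fz}|qS|.
\]
Together with \eqref{aim} and \eqref{G2}, this gives
$f(X,\lambda\widetilde Y,\widetilde Z,u,v)-\lambda\widetilde Y-\widetilde F\le e$.
Lemma \ref{Lstab}(ii) now yields
\[
J(x;u,\theta;\beta_m(u),\tau)\le\bar W(\xi)+\e+\Psi(x-\xi)+Cm^{-1/2},
\]
with $C$ independent of $u$, $\theta$ and $m$. Take the supremum over
$(u,\theta)$, then let $m\to\infty$ and $\e\to0$.
\end{proof}

\section{A Criterion via Concavity of the Drift Hamiltonian}\label{S3}

In this section $b,\sigma$ and $f$ are fixed, and the obstacles vary.

\begin{theorem}\label{T1}
Assume {\rm(C1)--(C3)}, {\rm(C5)} and {\rm(H1)}. The following are equivalent.
\begin{itemize}
\item[\rm(a)] $\hW^-=W^-$ on $\R^n$ for every obstacle pair.
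\item[\rm(b)] $\sigma$ does not depend on $u$, and $h(x,\cdot)$ is concave for
every $x\in\R^n$.
\end{itemize}
\end{theorem}

The idea is as follows. Under (b), a supergradient of $h$ is a velocity that
Player 2 can impose at no loss, so she can follow a guide. If (b) fails, we
compare two constant controls of Player 1. They must be answered by the same
stopping time, but they lead to different states. We choose obstacles for which
no time is suitable for both.

\subsection{Sufficiency of concavity}

\begin{proposition}\label{Psuff}
Under the assumptions of Theorem \ref{T1}, {\rm(b)} implies {\rm(a)}.
\end{proposition}

\begin{proof}
Fix an obstacle pair and $(u_0,v_0)\in U\times V$. Let $R>0$ exceed
$2(l_\ell+l_g)/\lambda$ and the Lipschitz constants of both obstacles. Define an
auxiliary game by $\bar V=\{a\in\R^n:|a|\le2\|b\|_\infty\}$,
$\bar\psi_i=\psi_i$ and
\[
\bar b(\xi,a)=b(\xi,u_0,v_0)+a,\qquad\bar\sigma(\xi,a)=\sigma(\xi),\qquad
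\bar\ell(\xi,a)=\max_{|q|\le R}\big[h(\xi,q)-q\cdot\bar b(\xi,a)\big].
\]
The function $\bar\ell$ is bounded and Lipschitz. Hence (C1)--(C5) hold, with
the same $\mu$, $l_{fy}$ and $l_{fz}$.

\smallskip\noindent
\emph{Step 1. $\bar W\le W^-$.} Given $\xi$ and $p$, let $c$ be a supergradient
of $h(\xi,\cdot)$ at $p$. This function is $\|b\|_\infty$-Lipschitz, so
$c=\bar b(\xi,a)$ for some $a\in\bar V$. For this $a$ we have
$\bar\ell(\xi,a)\le h(\xi,p)-p\cdot c$. Thus
\[
\min_{a\in\bar V}\big[\bar b(\xi,a)\cdot p+\bar\ell(\xi,a)\big]\le h(\xi,p),
\]
and the Hamiltonian of the auxiliary game is at most $H^-$. By Proposition
\ref{PHW} for the auxiliary game, $\bar W$ is a bounded continuous subsolution
of \eqref{VI}. Comparison gives $\bar W\le W^-$.

\smallskip\noindent
\emph{Step 2. $\hW^-\le\bar W$.} Let $\e>0$ and
$\Psi(\Delta)=R(\e^2+|\Delta|^2)^{1/2}$. Then $R|\Delta|\le\Psi$, which gives
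\eqref{G1}. Moreover $q=R^2\Delta/\Psi$, $|q|\le R$ and
$D^2\Psi\le(R^2/\Psi)I$. With $\delta b=b(x,u,v)-b(\xi,u,v)$, condition (C3) and
$-\mu<\lambda$ give
\begin{align*}
&h(x,q)-h(\xi,q)+\tfrac12\tr(SS^\top D^2\Psi)+l_g|\Delta|+l_{fz}|qS|\\
&\qquad\le\frac{R^2}{2\Psi}\max_{u,v}\big[2\Delta\cdot\delta b+|S|^2+2l_{fz}|S||\Delta|\big]
+(l_\ell+l_g)|\Delta|\le\frac\lambda2\Psi+\frac\lambda2\Psi .
\end{align*}
By the definition of $\bar\ell$, \eqref{G2} follows. Lemma \ref{Lguide} with
$\xi=x$ gives $\hW^-\le\bar W+R\e$, and we let $\e\to0$.
\end{proof}

\subsection{Obstacles that separate the two values}

Our obstacles are designed so that $W^-$ is explicit. Proposition \ref{PHW}
shows that
\begin{equation}\label{explicit}
W^-=\psi_2\quad\text{if $\psi_2$ is a viscosity supersolution of
$\lambda w=H^-$ on $\{\psi_2<\psi_1\}$.}
\end{equation}

We shall choose a point $x_0$, a vector $q$ and two actions $u^1,u^2\in U$, and
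put $\pi(x)=q\cdot(x-x_0)$. Given $(\beta,\tau)\in\mathcal B\times\mathcal S$,
let $X^i$ be the state produced by the constant control $u^i$ and the reply
$\beta(u^i)$, and let $\pi^i_t=\pi(X^i_t)$. Player 1 uses the same stopping time
$\theta\le T$ in both plays, so that $\varsigma$ is common to them. We write
$J^i$ and $\eta^i$ for the corresponding quantities in Lemma \ref{Lshort}. If
the initial state is $x_0$ and $T\le1$, then (C1) gives
\begin{equation}\label{frozen}
\E\sup_{t\le T}\big|\pi^i_t-q\sigma(x_0,u^i)B_t\big|^2\le CT^2 .
\end{equation}
All error terms below are uniform in $(\beta,\tau)$. Note also that
$2\hW^-\ge\inf_{\beta,\tau}(J^1+J^2)$ at the initial state.

\begin{proposition}\label{Pvol}
Assume {\rm(H1)}. If $\sigma(x_0,\cdot)$ is not constant, then
$\hW^-(x_0)>W^-(x_0)$ for some obstacle pair.
\end{proposition}

\begin{proof}
Choose $u^1,u^2,q$ so that the vectors $\zeta^i=q\sigma(x_0,u^i)$ are distinct
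and $|\zeta^2|\le|\zeta^1|=1$. Then $\vartheta=\zeta^1\cdot\zeta^2<1$, and hence
\[
c=1\wedge\min_{0\le s\le1}\big(|2s-1|+|2\vartheta s-1|\big)>0 .
\]
Let $\phi\equiv B_f/\lambda$. For $\Lambda>0$ and small $r>0$, put $T=r^2$ and
\[
\psi_1=\phi+\min\{|\pi-r|,\Lambda T\},\qquad
\psi_2=\phi+\min\{(\pi-r)^+,\Lambda T\}.
\]
On $\{\psi_2<\psi_1\}=\{\pi<r\}$ we have $\psi_2=\phi$, which is a supersolution
by (C2). So $W^-(x_0)=\phi$ by \eqref{explicit}.

Take $\theta=T$. By Brownian scaling and the support theorem, the event
\[
\big\{|B_{r^2s}-2rs\,\zeta^1|\le cr/8\ \text{ for all }s\in[0,1]\big\}
\]
has a probability $p_0>0$ that does not depend on $r$. By \eqref{frozen}, with
probability at least $p_0-o(1)$ as $r\to0$,
\[
|\pi^1_{r^2s}-2rs|\le cr/4\quad\text{and}\quad|\pi^2_{r^2s}-2\vartheta rs|\le cr/4
\qquad\text{for all }s\in[0,1].
\]
Consider this event. If $\tau<T$, then
$|\pi^1_\tau-r|+|\pi^2_\tau-r|\ge cr/2$. If $\tau\ge T$, then
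$\pi^1_T-r\ge3r/4$. In both cases $\eta^1+\eta^2\ge\Lambda T$ when $r$ is small.
Since $0\le\eta^i\le\Lambda T$ always, Lemma \ref{Lshort} gives
\[
J^1+J^2-2\phi\ge\big(\Lambda p_0-2\|F\|_\infty-o(1)\big)T .
\]
It remains to fix $\Lambda>2\|F\|_\infty/p_0$ and take $r$ small.
\end{proof}

\begin{proposition}\label{Pdrift}
Assume {\rm(H1)} with $\sigma=\sigma(x)$. If $h(x,\cdot)$ fails to be concave
for some $x$, then $\hW^-\ne W^-$ for some obstacle pair.
\end{proposition}

\begin{proof}
\emph{Step 1. A common lower bound.} Suppose that $x_0,p,q$ and $m\in\R$ satisfy
\begin{equation}\label{defect}
h(x_0,p)<m,\qquad
\gamma:=\tfrac12\big[h(x_0,p+q)+h(x_0,p-q)\big]-m>0 .
\end{equation}
Since $g$ is continuous and nonincreasing in $y$, there is $y_0$ with
\begin{equation}\label{level}
\lambda y_0-g\big(x_0,\lambda y_0,p\sigma(x_0)\big)=m .
\end{equation}
Take $\phi$ as in Lemma \ref{Lshort}. Let $u^1$ and $u^2$ attain the maxima
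defining $h(x_0,p+q)$ and $h(x_0,p-q)$. For every $v\in V$,
\begin{align*}
F(u^1,v)&\ge h(x_0,p+q)-m-q\cdot b(x_0,u^1,v),\\
F(u^2,v)&\ge h(x_0,p-q)-m+q\cdot b(x_0,u^2,v).
\end{align*}
Under the hypotheses of Lemma \ref{Lshort}, with initial state $x$,
\[
\E\int_0^\varsigma q\cdot b\big(x_0,u^i,\beta(u^i)_t\big)\md t
=\E\,\pi^i_\varsigma-\pi(x)+O(T^{3/2}).
\]
Adding the two expansions given by that lemma, we obtain
\begin{equation}\label{two}
J^1+J^2-2\phi(x)\ge\E\,G-CT^{3/2},\qquad
G:=2\gamma\varsigma+\eta^1+\eta^2-(\pi^1_\varsigma-\pi^2_\varsigma).
\end{equation}
Put $C_1=2|q|\|b\|_\infty+1$, and let $\mathcal O_\rho$ be the open ball of
radius $\rho$ about $x_0$.

The set $\mathcal N$ of points $x$ at which $h(x,\cdot)$ is not concave is open
and nonempty. We distinguish two cases.

\smallskip\noindent
\emph{Step 2. The case where $\sigma(x_0)\ne0$ for some $x_0\in\mathcal N$.}
A continuous function that is not concave is not midpoint concave, so
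\eqref{defect} holds for some $p,q,m$. After perturbing $q$, we may assume that
$\zeta=q\sigma(x_0)\ne0$. By \eqref{defect} and \eqref{level}, $\phi$ is a
classical supersolution of $\lambda w=H^-$ in some $\mathcal O_\rho$ with
$\rho\le1$.

Let $\Lambda=C_1+2\gamma$ and $T=Nr^2$, where $N\ge1$ will be fixed below. Take
$r$ so small that $T\le1$ and $\Lambda T\le r/2\le\rho/2$. Define
\begin{align*}
\psi_2&=\phi+\min\{(|\pi|-r)^+,\Lambda T\},\\
\psi_1&=\psi_2+\min\{(r-|\pi|)^+,\Lambda T,(\rho-|x-x_0|)^+\}.
\end{align*}
Then $\{\psi_2<\psi_1\}=\{|\pi|<r\}\cap\mathcal O_\rho$, and $\psi_2=\phi$ on
this set. So $W^-(x_0)=\phi(x_0)$. Moreover
$\phi\le\psi_2\le\psi_1\le\phi+\Lambda T$, and
\[
\psi_1=\phi+\min\big\{\operatorname{dist}(\pi,\{-r,r\}),\Lambda T\big\}
\quad\text{in }\mathcal O_{\rho/2}.
\]

Start from $x_0$, and set
\[
\theta=T\wedge\inf\{t:|\pi^1_t|\ge2r\},\qquad
\theta'=T\wedge\inf\{t:|\pi^1_t|\ge r/2\}.
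\]
As $\sigma$ is uncontrolled, Gronwall's lemma gives
$\E\sup_{t\le T}|X^1_t-X^2_t|^2\le CT^2$. The martingale part of $\pi^1-\pi^2$
therefore has second moment $O(T^3)$. Let $\Omega_r$ be the event that, on
$[0,T]$, both states stay in $\mathcal O_{\rho/2}$ and
$|\pi^1-\pi^2|\le C_1T$. By Doob's inequality, $\PP(\Omega_r^c)=O(T)$. Also
$\|G\|_{L^2}=O(T)$. We claim that
\begin{equation}\label{pathwise}
G\ge2\gamma\theta'-C_1T\,\mathbf 1_{\{\theta=T\}}\quad\text{on }\Omega_r .
\end{equation}
There are four possibilities, and $\varsigma\ge\theta'$ in the last three.
\begin{itemize}
\item If $\tau<\theta'$, then $\eta^1=\Lambda T$, so
$G\ge(\Lambda-C_1)T=2\gamma T$.
\item If $\theta'\le\tau<\theta$, then
$\eta^1+\eta^2\ge|\pi^1_\tau-\pi^2_\tau|$. This is clear if some $\eta^i$ equals
$\Lambda T$. Otherwise each $\eta^i$ is the distance from $\pi^i_\tau$ to a point
of $\{-r,r\}$ and is at most $r/2$. It is the same point for both, because
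$|\pi^1_\tau-\pi^2_\tau|\le r/2$. The triangle inequality then applies.
\item If $\theta\le\tau$ and $\theta<T$, then $|\pi^1_\theta|=2r$, so
$\eta^1=\Lambda T\ge|\pi^1_\theta-\pi^2_\theta|$.
\item If $\theta=T\le\tau$, we use $\eta^i\ge0$ and
$|\pi^1_T-\pi^2_T|\le C_1T$.
\end{itemize}
This proves \eqref{pathwise}. Combining it with \eqref{two}, \eqref{frozen} and
Brownian scaling, we get, for fixed $N$ and $r\to0$,
\[
\frac{J^1+J^2-2\phi(x_0)}{r^2}\ge
2\gamma\,\PP\Big(\sup_{s\le1}|\zeta B_s|\le\tfrac14\Big)
-C_1N\,\PP\Big(\sup_{s\le N}|\zeta B_s|\le3\Big)-o(1).
\]
The first probability is positive. The second decays exponentially in $N$,
because $\zeta\ne0$. Taking $N$ large and then $r$ small gives
$\hW^-(x_0)>\phi(x_0)=W^-(x_0)$.

\smallskip\noindent
\emph{Step 3. The case where $\sigma\equiv0$ on $\mathcal N$.}
Fix $x_0\in\mathcal N$ and write $h_0=h(x_0,\cdot)$. There is a segment
$[p_1,p_2]$ with an interior point $p_*$ at which $h_0$ lies strictly below its
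chord. We may assume that $h_0(p_1)\ne h_0(p_2)$. Indeed, if these values are
equal, we replace $p_1$ by a point between $p_1$ and $p_*$ at which $h_0$ lies
strictly between $h_0(p_*)$ and $h_0(p_2)$.

Take the maximal open subinterval containing $p_*$ on which $h_0$ is strictly
below the chord. At its endpoints $h_0$ meets the chord. Call them $p-q$ and
$p+q$, in the order in which the chord increases. Then
\[
\max_{-1\le s\le0}h_0(p+sq)<\tfrac12\big[h_0(p+q)+h_0(p-q)\big].
\]
Choose $m$ strictly between these two numbers, so that \eqref{defect} holds. By
\eqref{level} and continuity, there is $\rho\le\min\{1,1/|q|\}$ such that
$\mathcal O_\rho\subset\mathcal N$ and
\begin{equation}\label{onesided}
\lambda\phi(x)-g(x,\lambda\phi(x),0)\ge h(x,p+sq)
\qquad\text{for }x\in\mathcal O_\rho,\ -1\le s\le0 .
\end{equation}
For $0<r\le\rho/2$ define
\begin{align*}
\psi_2&=\phi+\min\big\{\max\{\pi,0,-\pi-r\},1\big\},\\
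\psi_1&=\psi_2+\min\{(-\pi)^+,r,(\rho-|x-x_0|)^+\}.
\end{align*}
On $\{\psi_2<\psi_1\}=\{\pi<0\}\cap\mathcal O_\rho$ we have
$\psi_2=\phi+(-\pi-r)^+\ge\phi$. A test function touching $\psi_2$ from below
there has gradient $p+sq$ with $-1\le s\le0$. Since $\sigma=0$ in
$\mathcal O_\rho$ and $y-g(x,y,0)$ increases with $y$, \eqref{onesided} shows
that \eqref{explicit} applies. Hence $W^-(x_r)=\phi(x_r)$ at the point
$x_r=x_0-rq/|q|^2$, where $\pi(x_r)=-r$.

Start from $x_r$ and take $\theta=T=2r/\gamma$. For small $r$, both states stay
within distance $O(r)$ of $x_0$ on $[0,T]$. In that region
$\psi_1=\phi+|\pi|$ and $\psi_2\ge\phi+|\pi|-r$. In particular
$0\le\eta^i\le r+C_1T$, so Lemma \ref{Lshort} applies with a constant $\Lambda$
independent of $r$. If $\tau<T$, then $\pi^1_\tau\le-r+C_1\tau$, and
\[
G\ge2\gamma\tau+|\pi^1_\tau|-\pi^1_\tau\ge2\gamma\tau+2(r-C_1\tau)^+
\ge2r\min\{1,\gamma/C_1\}.
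\]
If $\tau\ge T$, then $G\ge2\gamma T-2r=2r$. By \eqref{two},
\[
J^1+J^2-2\phi(x_r)\ge2r\min\{1,\gamma/C_1\}-O(r^{3/2}).
\]
Thus $\hW^-(x_r)>W^-(x_r)$ for small $r$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T1}]
Proposition \ref{Psuff} shows that (b) implies (a). If (a) holds, then
$\sigma=\sigma(x)$ by Proposition \ref{Pvol}, and every $h(x,\cdot)$ is concave
by Proposition \ref{Pdrift}.
\end{proof}

\subsection{Consequences of the criterion}

\begin{remark}\rm
(i) By Lemma \ref{Lstab}(i), a gap between the two values survives uniformly
small changes of the obstacles. The obstacles above can therefore be replaced
by smooth ones with $\psi_2<\psi_1$.

(ii) The need for stopping strategies cannot be read from \eqref{VI}. Let
$n=d=1$. The Hamiltonian $\frac12M+|p|$ arises from $\sigma=1$,
$b=u\in[-1,1]$, $f=0$, where (a) fails. It also arises from $\sigma=1$, $b=0$,
$f=|z|$, where (a) holds. The second choice corresponds to control by a change
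of measure, as in \cite{HL,KZ}. Likewise, $\sigma=u\in\{-1,1\}$ and $b=f=0$ give
the linear Hamiltonian $\frac12M$, and yet (a) fails.
\end{remark}

If the running payoff is also allowed to vary, no restriction on who controls
the volatility is needed.

\begin{corollary}\label{Cgen}
Let $b(x,u,v)$ and $\sigma(x,u,v)$ satisfy {\rm(C1)} and {\rm(C3)} with
$l_{fz}=0$, and let $U$ have at least two points. Then $\hW^-=W^-$ for all
running payoffs $f=\ell(x,u,v)$ satisfying {\rm(C2)} and all obstacle pairs if
and only if $b$ and $\sigma$ do not depend on $(u,v)$.
\end{corollary}

\begin{proof}
For uncontrolled dynamics $h$ is affine in $p$, and Theorem \ref{T1} applies.
Now suppose that $\Sigma=(b,\sigma)$ depends on the controls. We define a set
$U_0\subset U$, coefficients $\Sigma_0=(b_0,\sigma_0)$ on $\R^n\times U_0$ and a
running payoff $\ell_1\ge0$ as follows.

If $\Sigma(x_0,\cdot,v_0)$ is nonconstant for some $x_0,v_0$, put $U_0=U$,
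$\Sigma_0(x,u)=\Sigma(x,u,v_0)$ and $\ell_1=|\Sigma-\Sigma_0|^2$. Otherwise
$\Sigma=\Sigma(x,v)$, and $\Sigma(x_0,v^1)\ne\Sigma(x_0,v^2)$ for some
$x_0,v^1,v^2$. In this case let $U_0=\{u^1,u^2\}$ with $u^1\ne u^2$, and choose
continuous $\alpha_i:U\to[0,1]$ with disjoint supports and $\alpha_i(u^i)=1$.
Put
\[
\Sigma_0(x,u^i)=\Sigma(x,v^i),\qquad
\ell_1(x,u,v)=\sum_{i=1}^2\alpha_i(u)|\Sigma(x,v)-\Sigma(x,v^i)|^2 .
\]
In both cases $\ell_1=|\Sigma-\Sigma_0|^2$ when $u\in U_0$. Moreover, for every
$u\in U$ there are $v\in V$ and $u'\in U_0$ with $\ell_1(\cdot,u,v)=0$ and
$\Sigma(\cdot,u,v)=\Sigma_0(\cdot,u')$.

Let game $0$ have coefficients $\Sigma_0$, driver $0$ and a single control
action for Player 2. Either $\sigma_0(x_0,\cdot)$ is nonconstant, or
$p\mapsto\max_{u\in U_0}b_0(x_0,u)\cdot p$ is not concave. By Theorem \ref{T1},
$\hW_0^-(x)>W_0^-(x)$ for some obstacle pair and some $x$. For $k\ge1$, let game
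$k$ have the same obstacles, coefficients $\Sigma$ and driver $k\ell_1$. Its
Hamiltonian is at most that of game $0$, so $W_k^-\le W_0^-$.

Take a $U_0$-valued control $u$ and any $\theta,v,\tau$. Let $X$ and $X^0$ be the
states in games $k$ and $0$, and let
$I=\E\int_0^\varsigma e^{-\lambda t}\ell_1(X_t,u_t,v_t)\,\md t$. By (C3) and
Young's inequality, the drift of $|X-X^0|^2$ is at most
$2\lambda|X-X^0|^2+C\ell_1(X,u,v)$. Hence
\[
\E\big[e^{-2\lambda\varsigma}|X_\varsigma-X^0_\varsigma|^2\mathbf 1_{\{\varsigma<\infty\}}\big]\le CI .
\]
The obstacles are Lipschitz, so the payoffs satisfy
$J_k\ge J_0+kI-C\sqrt I\ge J_0-C^2/(4k)$. For large $k$ we conclude that
$\hW_k^-(x)\ge\hW_0^-(x)-C^2/(4k)>W_0^-(x)\ge W_k^-(x)$.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem \ref{T1}, let $\sigma=\sigma(x)$ and
$H^+=H^-$. Then $\hW^+=\hW^-$ for every obstacle pair if and only if
$h(x,\cdot)$ is affine for every $x$.
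\end{corollary}

\begin{proof}
By Proposition \ref{PHW}, $\hW^+\le W^+=W^-\le\hW^-$. Replacing $(Y,Z)$ by
$(-Y,-Z)$ and exchanging the players turns the upper game into a lower game
with drift Hamiltonian $-h(x,-p)$. The only difference is that the lower
obstacle is now paid when both players stop simultaneously. Proposition
\ref{PHW} covers this rule through its statement on $W^+$, and none of the
arguments above depends on which obstacle is paid in a tie. Hence $\hW^+=W^+$
for all obstacle pairs exactly when $h$ is convex in $p$. Combine this with
Theorem \ref{T1}.
\end{proof}

\section{A Curvature Threshold via an Auxiliary Bellman Problem}\label{S4}

The upper obstacles of Section \ref{S3} have convex corners. We now bound their
curvature and allow $h$ to be nonconcave. We assume the following.
\begin{itemize}
\item[\bf(H2)] $b=b(u,v)$, $\sigma$ is a constant matrix, and $f=\ell(x,u,v)$.
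\end{itemize}
Then (C3) and (C5) hold with $\mu=l_{fy}=l_{fz}=0$. We take $g=0$ and write
\[
H^-(x,p,M)=h(x,p)+\tfrac12\tr(\sigma\sigma^\top M).
\]
Let $a_0\ge0$ be the smallest eigenvalue of $\sigma\sigma^\top$.

\begin{theorem}\label{T2}
Assume {\rm(C1)}, {\rm(C2)}, {\rm(C4)} and {\rm(H2)}. Suppose that there are
constants $K>0$ and $K_2<K$ such that:
\begin{itemize}
\item[\rm(K1)] $\tilde h(\xi,p):=h(\xi+p/K,p)-\frac\lambda{2K}|p|^2$ is concave
in $p$ for every $\xi\in\R^n$;
\item[\rm(K2)] $\psi_1$ is $K$-semiconcave;
\item[\rm(K3)] $\psi_2\in C^2(\R^n)$, $D^2\psi_2\le K_2I$, and
$\lambda\psi_2-H^-(x,D\psi_2,D^2\psi_2)<\frac{a_0}2(K-K_2)$ on $\R^n$.
\end{itemize}
Then $\hW^-=W^-$ on $\R^n$.
\end{theorem}

If $h=h(p)$ is $\kappa$-semiconcave, then (K1) holds whenever
$K\kappa\le\lambda$. If a $\kappa_1$-semiconcave function of $x$ is added to the
running payoff, it holds under the Riccati inequality
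$\kappa K^2-\lambda K+\kappa_1\le0$. Condition (K3) holds for every $\sigma$ when
$\psi_2$ is a constant below $-B_f/\lambda$. When $a_0>0$, it also allows lower
obstacles at which Player 1 does stop.

The proof applies Lemma \ref{Lguide} with $\Psi=\frac K2|\cdot|^2$, letting
Player 2 choose both the drift and the volatility of the guide. This bounds
$\hW^-$ by the inf-convolution of the value of a Bellman problem. We then show
that this inf-convolution is a subsolution of \eqref{VI}. By Lemma
\ref{Lstab}(i), it suffices to prove the theorem with $\psi_1+\e$ in place of
$\psi_1$. In the next two subsections we therefore assume the hypotheses of the
theorem together with $\psi_2<\psi_1$.

\subsection{The auxiliary Bellman problem}

For $\xi,c\in\R^n$ and $s\in\R^{n\times d}$, set
\begin{align*}
\bar\psi_i(\xi)&=\max_x\Big[\psi_i(x)-\frac K2|x-\xi|^2\Big],\qquad i=1,2,\\
\bar\ell(\xi,c,s)&=\max_p\big[\tilde h(\xi,p)-c\cdot p\big]+\frac K2|s-\sigma|^2 .
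\end{align*}
Then $(\bar\psi_1,\bar\psi_2)$ is an obstacle pair, $\bar\psi_2<\bar\psi_1$, and
$\bar\psi_2+\frac K2|\cdot|^2$ is convex. The function $\bar\ell$ is continuous,
$l_{fx}$-Lipschitz in $\xi$, at least $-B_f$, and bounded when $(c,s)$ is
bounded. Define
\[
\mathcal L^{c,s}(\xi,p,A)=c\cdot p+\tfrac12\tr(ss^\top A)+\bar\ell(\xi,c,s).
\]
For symmetric $A>-KI$, put $M(A)=KI-K^2(KI+A)^{-1}$. The Isaacs operator and the
Bellman operator are related by
\begin{equation}\label{dual}
\min_{c,s}\mathcal L^{c,s}(\xi,p,A)=H^-\big(\xi+p/K,\,p,\,M(A)\big)-\frac\lambda{2K}|p|^2,
\qquad A>-KI .
\end{equation}
Indeed, by (K1) the minimum of the terms containing $c$ is $\tilde h(\xi,p)$,
attained at a supergradient. The terms containing $s$ form a strictly convex
quadratic. It is minimized at $s=K(KI+A)^{-1}\sigma$, with value
$\frac12\tr(\sigma\sigma^\top M(A))$.

Let $\Phi_N$ be the value of the auxiliary game with actions $(c,s)$ satisfying
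$|c|,|s|\le N$, coefficients $\bar b=c$ and $\bar\sigma=s$, running payoff
$\bar\ell$ and obstacles $\bar\psi_i$. The functions $\Phi_N$ are nonincreasing
in $N$ and lie between $\bar\psi_2$ and $\bar\psi_1$. They are Lipschitz
uniformly in $N$, because a change of the initial point merely translates the
state. Hence they converge locally uniformly to a bounded Lipschitz function
$\Phi$. Set
\begin{equation}\label{tW}
\tW(x)=\min_\xi\Big[\Phi(\xi)+\frac K2|x-\xi|^2\Big],\qquad O=\{\Phi>\bar\psi_2\}.
\end{equation}
The function $\tW$ is bounded and Lipschitz.

\begin{lemma}\label{LPhi}
{\rm(i)} $\hW^-\le\tW\le\psi_1$.

{\rm(ii)} For each $(c,s)$, the inequality
$\lambda\Phi\le\mathcal L^{c,s}(\xi,D\Phi,D^2\Phi)$ holds in $O$, both in the
viscosity sense and in the sense of distributions.

{\rm(iii)} $\Phi+\frac K2|\cdot|^2$ is convex.

{\rm(iv)} Let $\Phi(\xi)<\bar\psi_1(\xi)$, and let $\varphi\in C^2$ touch $\Phi$
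from below at $\xi$, with $p=D\varphi(\xi)$ and $A=D^2\varphi(\xi)>-KI$. Then
\[
\lambda\Phi(\xi)+\frac\lambda{2K}|p|^2\ge H^-\big(\xi+p/K,p,M(A)\big).
\]
\end{lemma}

\begin{proof}
(i) Take $\Psi(\Delta)=\frac K2|\Delta|^2$ in Lemma \ref{Lguide}. Condition
\eqref{G1} follows from the definition of $\bar\psi_i$. Since $q=K\Delta$, the
left side of \eqref{G2} equals
$\tilde h(\xi,q)-c\cdot q+\frac K2|\sigma-s|^2$, which is at most $\bar\ell$. So
$\hW^-(x)\le\Phi_N(\xi)+\frac K2|x-\xi|^2$ for all $N$ and $\xi$, and
$\hW^-\le\tW$.

Given $x$, (K2) provides $p$ with
$\psi_1(x')\le\psi_1(x)+p\cdot(x'-x)+\frac K2|x'-x|^2$ for all $x'$. For
$\xi=x-p/K$, the maximum defining $\bar\psi_1(\xi)$ is then attained at $x$.
Thus $\tW(x)\le\bar\psi_1(\xi)+\frac K2|x-\xi|^2=\psi_1(x)$.

(ii) For $N\ge\max\{|c|,|s|\}$, Proposition \ref{PHW} shows that $\Phi_N$
satisfies this inequality in the viscosity sense on
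$\{\Phi_N>\bar\psi_2\}\supset O$. By stability, so does $\Phi$. A continuous
viscosity subsolution of a linear degenerate elliptic equation with constant
coefficients and continuous right side is a distributional subsolution
\cite{Ish}.

(iii) A continuous function on $\R^n$ is convex if every $C^2$ function touching
it from above has a nonnegative Hessian at the contact point \cite{Ob}. Let
$\varphi$ touch $\Phi$ from above at $\xi$. If $\xi\in O$, use (ii) with the
matrix $s$ whose first column is $te$, for a unit vector $e$, and whose other
columns vanish. Letting $t\to\infty$ gives $e^\top D^2\varphi(\xi)e\ge-K$. If
$\xi\notin O$, then $\varphi$ also touches $\bar\psi_2$ from above at $\xi$, and
the same inequality follows.

(iv) We may assume that the contact is strict. Then $\Phi_N-\varphi$ has local
minima $\xi_N\to\xi$. For large $N$ we have $\Phi_N(\xi_N)<\bar\psi_1(\xi_N)$
and $D^2\varphi(\xi_N)>-KI$. By Proposition \ref{PHW},
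\[
\lambda\Phi_N(\xi_N)\ge\min_{c,s}\mathcal L^{c,s}\big(\xi_N,D\varphi(\xi_N),D^2\varphi(\xi_N)\big),
\]
since dropping the constraint $|c|,|s|\le N$ only lowers the minimum. Apply
\eqref{dual} and let $N\to\infty$.
\end{proof}

\subsection{Identification with the solution of the variational inequality}

Condition (K3) is used only in the next lemma, where it excludes a convex
corner of $\Phi$ on the lower contact set.

\begin{lemma}\label{Lcontact}
If $\tW(x_0)>\psi_2(x_0)$ and $\xi_0$ attains the minimum in \eqref{tW} for
$x=x_0$, then $\xi_0\in O$.
\end{lemma}

\begin{proof}
Suppose that $\Phi(\xi_0)=\bar\psi_2(\xi_0)$. Since $D^2\psi_2\le K_2I<KI$, the
maximizer in the definition of $\bar\psi_2(\xi)$ is unique and is a $C^1$
function of $\xi$. Hence $\bar\psi_2\in C^2$. Let $x_1$ be the maximizer for
$\xi_0$, and put $p_1=D\bar\psi_2(\xi_0)$ and $A_1=D^2\bar\psi_2(\xi_0)$.
Differentiation gives
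\[
p_1=K(x_1-\xi_0)=D\psi_2(x_1),\qquad A_1>-KI,\qquad M(A_1)=D^2\psi_2(x_1).
\]
Also $\bar\psi_2(\xi_0)+|p_1|^2/(2K)=\psi_2(x_1)$. If $x_1=x_0$, this says that
$\tW(x_0)=\psi_2(x_0)$, contrary to the hypothesis. So $\nu=K(x_0-x_1)\ne0$.

Let $w(\xi)=\tW(x_0)-\frac K2|x_0-\xi|^2-\bar\psi_2(\xi)$. Then
$\Phi\ge\bar\psi_2+w^+$, $w(\xi_0)=0$ and $Dw(\xi_0)=\nu$. For $0<\e<1$ and
$t>0$, the function $\bar\psi_2+\e w+\frac t2w^2$ therefore touches $\Phi$ from
below at $\xi_0$. Its gradient there is $p_1+\e\nu$, and its Hessian is
\[
(1-\e)A_1-\e KI+t\,\nu\otimes\nu>-KI .
\]
As $\Phi(\xi_0)<\bar\psi_1(\xi_0)$, Lemma \ref{LPhi}(iv) applies. Letting
$\e\to0$, we obtain
\[
\lambda\psi_2(x_1)\ge H^-(x_1,p_1,M_t),\qquad M_t=M(A_1+t\,\nu\otimes\nu).
\]
The map $M(\cdot)$ is monotone, so $M_t\ge M_0=D^2\psi_2(x_1)$. The largest
eigenvalue $m_t$ of $M_t$ tends to $K$ as $t\to\infty$. Moreover
\[
\tr\big(\sigma\sigma^\top(M_t-M_0)\big)\ge a_0\tr(M_t-M_0)\ge a_0(m_t-K_2).
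\]
Hence $\lambda\psi_2(x_1)-H^-(x_1,p_1,M_0)\ge\frac{a_0}2(K-K_2)$, which
contradicts (K3).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T2}]
We have $W^-\le\hW^-\le\tW\le\psi_1$. By Proposition \ref{PHW}, it remains to
prove that $\lambda\tW\le H^-$ in the viscosity sense on $\{\tW>\psi_2\}$.

\smallskip\noindent
\emph{Step 1. Smooth approximation.} For $0<\delta<1$, let $j_\delta$ be a
standard mollifier supported in the ball of radius $\delta$. Put
\[
\Phi_\delta=(1-\delta)\,\Phi*j_\delta,\qquad
O_\delta=\{\xi:\operatorname{dist}(\xi,O^c)>\delta\}.
\]
Then $\Phi_\delta\to\Phi$ uniformly, and $D^2\Phi_\delta\ge-(1-\delta)KI$ by
Lemma \ref{LPhi}(iii). Mollify the inequality in Lemma \ref{LPhi}(ii) and
multiply it by $1-\delta$. Since $\bar\ell$ is $l_{fx}$-Lipschitz in $\xi$ and
$\bar\ell\ge-B_f$, we get, for all $(c,s)$,
\begin{equation}\label{smooth}
\lambda\Phi_\delta\le\mathcal L^{c,s}(\xi,D\Phi_\delta,D^2\Phi_\delta)+(B_f+l_{fx})\delta
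\quad\text{in }O_\delta .
\end{equation}

\smallskip\noindent
\emph{Step 2. Return to the original variables.} Define $\tW_\delta$ by
\eqref{tW} with $\Phi_\delta$ in place of $\Phi$. The minimized function is
uniformly convex, so its minimizer $\xi=\xi_\delta(x)$ is unique and smooth in
$x$. With $p=D\Phi_\delta(\xi)$ and $A=D^2\Phi_\delta(\xi)$, we have
\[
x=\xi+\frac pK,\qquad\tW_\delta(x)=\Phi_\delta(\xi)+\frac{|p|^2}{2K},\qquad
D\tW_\delta(x)=p,\qquad D^2\tW_\delta(x)=M(A).
\]
Minimizing over $(c,s)$ in \eqref{smooth} and using \eqref{dual} gives
\begin{equation}\label{back}
\lambda\tW_\delta(x)\le H^-\big(x,D\tW_\delta(x),D^2\tW_\delta(x)\big)+(B_f+l_{fx})\delta
\qquad\text{if }\xi_\delta(x)\in O_\delta .
\end{equation}

\smallskip\noindent
\emph{Step 3. Passage to the limit.} Let $\mathcal C\subset\{\tW>\psi_2\}$ be
compact. We claim that $\xi_\delta(\mathcal C)\subset O_\delta$ for small
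$\delta$. Otherwise there are $\delta_k\to0$ and $x_k\in\mathcal C$ with
$\xi_k=\xi_{\delta_k}(x_k)\notin O_{\delta_k}$. The gradients $D\Phi_\delta$ are
uniformly bounded, so along a subsequence $x_k\to x_0\in\mathcal C$ and
$\xi_k\to\xi_0\notin O$. By uniform convergence, $\xi_0$ attains the minimum
defining $\tW(x_0)$. This contradicts Lemma \ref{Lcontact}.

Thus \eqref{back} holds on $\mathcal C$ for small $\delta$. Since
$\tW_\delta\to\tW$ uniformly, stability of viscosity subsolutions completes the
proof.
\end{proof}

\subsection{Sharpness of the threshold}

\begin{proposition}\label{Psharp}
Let $n=d=1$, $U=[-1,1]$ and $\kappa,K>0$, and let $V$ be a singleton. Consider
\[
\md X_t=u_t\,\md t+\md B_t,\qquad f=-\frac{u^2}{2\kappa},\qquad\psi_2\equiv-1 .
\]
Then $\hW^-=W^-$ for every bounded, Lipschitz and $K$-semiconcave
$\psi_1\ge-1$ if and only if $K\kappa\le\lambda$.
\end{proposition}

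\begin{proof}
Here $h(p)=\max_{|u|\le1}[up-u^2/(2\kappa)]$ is $\kappa$-semiconcave, and
$0\le h(p)\le\kappa p^2/2$. Condition (K3) holds with $K_2=0$. So equality for
$K\kappa\le\lambda$ follows from Theorem \ref{T2}.

Let $K\kappa>\lambda$. For $R>0$, let $\varrho$ be the exit time of $B$ from
$(-R,R)$. If $R\sqrt{2\lambda}<\pi/2$, then
$\E e^{\lambda\varrho}=1/\cos(R\sqrt{2\lambda})$, which takes arbitrarily large
finite values. We fix such an $R$ with
\begin{equation}\label{reson}
\frac{K\kappa}\lambda\big(\E e^{\lambda\varrho}-2\big)>\E e^{\lambda\varrho}-1 .
\end{equation}
Let $\mathsf d(x)$ be the distance from $x$ to $R+2R\mathbb Z$, and for $0<\e<1$
put $\psi_1=\frac K2\mathsf d^2-\e$. This function is bounded, Lipschitz and
$K$-semiconcave. Suppose, for a contradiction, that $\hW^-(0)=W^-(0)$ for every
such $\e$.

\smallskip\noindent
\emph{Step 1. An upper bound for $W^-$.} Let $\chi$ be the $2R$-periodic
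function equal to $\cosh(\sqrt{2\lambda}\,x)/\cosh(\sqrt{2\lambda}\,R)$ on
$[-R,R]$, so that $\chi(0)=\E e^{-\lambda\varrho}$. Put
$w=-\e\chi+\kappa\e^2\ge-1$. Where $\mathsf d=0$ we have $w>\psi_1$. Elsewhere
$\frac12\chi''=\lambda\chi$ and $|\chi'|^2\le2\lambda$, so
\[
\lambda w-\tfrac12w''-h(w')\ge\lambda\kappa\e^2-\tfrac\kappa2\e^2|\chi'|^2\ge0 .
\]
Thus $w$ is a supersolution of \eqref{VI}, and $W^-(0)\le w(0)$. Taking
$\theta=\infty$ in the definition of $\hW^-(0)$, we find $\tau_\e\in\mathcal S$
such that, for every $u\in\mathcal U$,
\begin{equation}\label{nearopt}
\E\Big[e^{-\lambda\tau_\e}\Big(\frac K2\mathsf d(X_{\tau_\e})^2-\e\Big)
-\int_0^{\tau_\e}e^{-\lambda t}\frac{u_t^2}{2\kappa}\,\md t\Big]
\le-\e\,\E e^{-\lambda\varrho}+2\kappa\e^2 .
\end{equation}
The discounted terminal term is zero on $\{\tau_\e=\infty\}$.

\smallskip\noindent
\emph{Step 2. Convergence of the stopping times.} For $u=0$, \eqref{nearopt}
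gives
\[
\E\big[e^{-\lambda\tau_\e}\mathsf d(B_{\tau_\e})^2\big]\to0,\qquad
\E e^{-\lambda\tau_\e}\ge\E e^{-\lambda\varrho}-2\kappa\e .
\]
Along a sequence $\e\to0$, the first integrand tends to zero a.s. The function
$t\mapsto e^{-\lambda t}\mathsf d(B_t)^2$ is continuous and positive on
$[0,\varrho)$, so $\liminf\tau_\e\ge\varrho$ a.s. Hence
$\E(e^{-\lambda\tau_\e}-e^{-\lambda\varrho})^+\to0$. With the second inequality,
this shows that $e^{-\lambda\tau_\e}\to e^{-\lambda\varrho}$ in $L^1$. Therefore
$\tau_\e\to\varrho$ in probability along the sequence.

\smallskip\noindent
\emph{Step 3. A profitable deviation.} By bounded convergence in
\eqref{nearopt}, every $u\in\mathcal U$ satisfies
\[
K\kappa\,\E\big[e^{-\lambda\varrho}\mathsf d(X_\varrho)^2\big]
\le\E\int_0^\varrho e^{-\lambda t}u_t^2\,\md t .
\]
Take $u_t=\eta e^{\lambda t}\mathbf 1_{\{t\le T\}}$, where
$0<\eta e^{\lambda T}\le\min\{1,\lambda R\}$. Since $B_\varrho=\pm R$, we have
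$\mathsf d(X_\varrho)=\eta(e^{\lambda(\varrho\wedge T)}-1)/\lambda$. Divide by
$\eta^2/\lambda$ and let $T\to\infty$. Monotone convergence gives
\[
\frac{K\kappa}\lambda\,\E\big[e^{\lambda\varrho}-2+e^{-\lambda\varrho}\big]
\le\E e^{\lambda\varrho}-1,
\]
which contradicts \eqref{reson}.
\end{proof}

\section{Conclusions}\label{S5}

Under (H1), stopping strategies can be removed from the representation of
\cite{HW} for all obstacles exactly when the volatility is uncontrolled and the
drift Hamiltonian is concave. Under (H2), they can also be removed for
nonconcave Hamiltonians when the curvature conditions (K1)--(K3) hold. In both
cases the minimizer takes her stopping time from a guide that she simulates
from the noise alone.

Three questions remain open. We have no criterion for a fixed payoff when the
minimizer controls the volatility. In that case the two states in Proposition
\ref{Pdrift} need not stay close, and they may reach opposite faces of the slab
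at the same time. We have also not treated drivers in which the controls
interact with $(y,z)$. Finally, we proved the threshold to be exact only in the
model of Proposition \ref{Psharp}, and we do not know whether (K3) is optimal.

\end{document}
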